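\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{examp}{Example}
\newenvironment{proof}[1]{\par\medskip\noindent\textsc{Proof of #1.} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\brho}{\bar\rho}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\capa}{cap}

\title{\large\bf Communication Learning in Finite Networks:\\ Matching Conditions and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

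\begin{document}
\maketitle

\begin{abstract}
In the Bayesian communication model of Fan, Tong and Zeng, a network of $n$ agents learns if, with probability at least $1-\delta$, fewer than a fraction $\beps$ of them miss the state by more than $\eps$. The known necessary condition and the known sufficient condition are far apart. We show that the least attainable $\delta$ is governed by a \textit{capacity} $C$, the lowest pooled precision of a coalition of $\beps n$ agents. On every network, and up to an arbitrarily small change in $\beps$, its upper normal quantile is $\eps\sqrt C$ with a remainder of order $C^{1/4}$. The remainder is uniform in $n$ and its order is optimal. Signal counts alone cannot give such a result: with $k$ signals per agent, the error exponent ranges from order $k$ to order $\min\{k^2,n\}$. We also obtain a necessary and sufficient condition for perfect learning, and exact exponents for learning rates.
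\end{abstract}

{\small\textsc{Keywords:} Social networks, communication, finite population learning, capacity, perfect learning, learning rates.}

\section{Introduction}

People who consult the same sources tend to make the same mistakes. The chance that a large part of a community decides badly therefore depends both on how much each member knows and on how much of that knowledge is shared. In a communication network, both are determined by the links and by how long people choose to listen before they act.

\citet{FTZ12,FTZ15} study this risk in a version of the information exchange game of \citet{ABO}. They say that a network achieves $(\eps,\beps,\delta)$-learning if the probability that a fraction $\beps$ or more of its agents miss the state by more than $\eps$ is at most $\delta$. Their main result is expressed through the average probability $q$ of an individual mistake. Learning occurs if $q\le\beps\delta$, and fails if $q>\beps+\delta-\beps\delta$. They point out the gap between the two conditions and attribute it to Markov's inequality and to an incomplete use of the agents' signal counts. As $\delta$ decreases, the first threshold tends to zero and the second to $\beps$.

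This leaves several questions. What quantity decides whether a given finite network learns? Can it be read from the signal counts? Which growing societies achieve perfect learning, and at what rate?

Our answer to the first question is a capacity. Let a coalition pool its members' estimates by the best weighted average, and let $C_m$ be the lowest precision of this average over coalitions of size $m=\lceil\beps n\rceil$. Write $\delta^*$ for the least attainable $\delta$ and $\bPhi$ for the standard normal tail. Our main result, Theorem \ref{main}, says that
$$
\bPhi^{-1}(\delta^*)=\eps\sqrt{C_m}+O\big((C_m/\rho)^{1/4}\big)\qquad\text{when }\delta^*\le 1/2,
$$
where $\rho$ is the prior precision and $m$ is moved up by $\eta n$ in the upper bound and down by $\eta n$ in the lower bound. The implied constant is at most $\sqrt{2\log(2/\eta)}$, whatever the network, the equilibrium and the population size. The power $1/4$ cannot be lowered. When $C_m\gg\log^2n$ there is no need to move $m$, and $\log(1/\delta^*)\sim\eps^2C_m/2$. This threshold is also sharp.

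The answer to the second question is negative. For every list of signal counts we find the asymptotically smallest and largest capacity. In particular, a network with $k$ signals per agent can match the error exponent of the complete network if and only if $k\gg\sqrt n$. Counts do decide whether $\delta^*$ tends to zero: this happens exactly when, for every $K$, the fraction of agents with at most $K$ signals is asymptotically no larger than $\beps$. The true rates can be much faster than those known. On the binary tree with information flowing from the root, a polynomial rate becomes $\exp(-c\log^2n)$, and we compute $c$ when $\beps$ is a power of $1/2$.

\medskip
\textsc{Relation to Literature.} Work on Bayesian learning in networks may be divided according to whether agents observe actions or exchange information. In the first group, \citet{ADLO} and \citet{MST} give conditions for asymptotic learning, and \citet{DH} measure how many signals an agent effectively aggregates in a Gaussian sequential model. Our subject is instead the probability that many agents are wrong together.

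Our paper belongs to the second group. \citet{ABO} relate asymptotic learning to the proximity of most agents to information hubs. The closest work is \citet{FTZ12,FTZ15}, from which we take the model and the learning concepts. We refer to it as FTZ and use the statement numbers of the 2012 version. We know of no later work that narrows their gap.

The link between capacity and Gaussian tail events is classical. \citet{AMS} prove it for a fixed field above a level tending to infinity, and give the duality that we use in \eqref{dual}. It is also central to the percolation of strongly correlated fields \citep{Sz,MS,CMN}. Our probabilistic tools, Gaussian isoperimetry and a shift of the mean, are standard as well. What is new is a finite-population estimate with an optimal remainder, in a setting with no spatial structure, where some agents may be very poorly informed. It rests on a property of Bayesian estimates: each agent's exposure to an unusual state is proportional to her error variance.

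Two further ideas are borrowed. The influence weights in Proposition \ref{moderate} are analogues of those in \citet{GJ} and \citet{ACOT}. The harm done by a widely observed group, which Example \ref{links} quantifies, goes back to the royal family of \citet{BG}.

Section 2 recalls the model. Section 3 gives the conditions for finite population learning, and Section 4 treats perfect learning and its rates. Section 5 describes what remains open. Proofs are collected in the supplementary materials.

\section{The Model}

Agents $\mathcal N=\{1,\dots,n\}$ are the nodes of a directed graph $G_n$. The state is $\theta\sim N(0,1/\rho)$, and agent $i$ starts with the signal $\theta+z_i$, where $z_i\sim N(0,1/\brho)$. The variables $\theta,z_1,\dots,z_n$ are independent. In each round, every agent sends all the signals she holds along her outgoing links. Agent $i$ chooses a number of rounds $l_i$, between zero and the largest finite distance from an agent to $i$. She then reports her posterior mean $x_i$ and stops receiving, although she keeps sending. If she has collected $k_i$ signals, her expected payoff is
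$$
\bar r^{\,l_i}\big(\psi-1/\tau(k_i)\big),\qquad \tau(k)=\rho+\brho k,
$$
where $\bar r\in(0,1)$ is the discount per round and $\psi$ is a constant.

A pure strategy profile determines a nonrandom set $S_i\ni i$ of agents whose signals $i$ holds on exit, with $|S_i|=k_i$. Our bounds hold for every pure profile, and so for every pure equilibrium. We fix a profile and omit it from the notation.

Put $\tau_i=\tau(k_i)$. The vector $g=(-\sqrt\rho\,\theta,\sqrt{\brho}\,z_1,\dots,\sqrt{\brho}\,z_n)$, with coordinates numbered from $0$, is standard Gaussian. The error of agent $i$ is
$$
e_i=x_i-\theta=\ip{v_i}{g},\qquad v_i=\tau_i^{-1}\big(\sqrt\rho,\ \sqrt{\brho}\,\mathbf 1_{S_i}\big).
$$
The vectors $v_i$ have nonnegative entries, and
\begin{equation}\label{bayes}
\|v_i\|^2=\frac1{\tau_i},\qquad v_{i0}=\frac{\sqrt\rho}{\tau_i},\qquad
\Cov(e_i,e_j)=\frac{\rho+\brho\,|S_i\cap S_j|}{\tau_i\tau_j}.
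\end{equation}

Most of our examples specify the sets $S_i$ directly. The next lemma shows that such examples arise in equilibrium. Its hypothesis says that $\psi>0$ and that learning the state exactly would be worth one round of delay to an agent with one signal.

\begin{lem}\label{realize}
Suppose $0<(1-\bar r)\psi<1/\tau(1)$. There is a constant $k_0$, independent of $n$, with the following property. If $i\in S_i$ and $|S_i|\in\{1\}\cup[k_0,n]$ for all $i$, then $(S_i)$ is the outcome of the unique equilibrium of the network with links $(j,i)$, $j\in S_i\setminus\{i\}$.
\end{lem}

\section{Finite Population Learning}

Fix $\eps>0$ and $\beps\in(0,1)$. Call agent $i$ \textit{wrong} if $|e_i|>\eps$, and \textit{right} otherwise. Let $W$ be the fraction of wrong agents and let $m=\lceil\beps n\rceil$.

\begin{defi}[FTZ]
The network achieves $(\eps,\beps,\delta)$-learning if $\delta^*\le\delta$, where
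$$
\delta^*=\PP(W\ge\beps)=\PP(\text{at least $m$ agents are wrong}).
$$
\end{defi}

Agent $i$ is right with probability $p_i=\erf(\eps\sqrt{\tau_i/2})$. Proposition 1 of FTZ states that
\begin{equation}\label{ftz}
\frac1n\sum_ip_i<(1-\beps)(1-\delta)\ \Rightarrow\ \delta^*>\delta,\qquad
\frac1n\sum_ip_i\ge1-\beps\delta\ \Rightarrow\ \delta^*\le\delta .
\end{equation}
We first strengthen both implications by asking what happens when $g$ is displaced by a vector $h$. Let $\Phi=1-\bPhi$ be the standard normal distribution function.

\begin{prop}\label{general}
Let $s\ge0$ be an integer and $\beta\in(0,1)$.\\
(a) If a set $A$ of $m+s$ agents and a vector $h$ satisfy $\sum_{i\in A}\PP(|e_i+\ip{v_i}h|\le\eps)\le\beta(s+1)$, then
$$\delta^*\ge\bPhi\big(\|h\|+\Phi^{-1}(\beta)\big).$$
(b) Let $s<m$, $t\ge0$ and $a_1,\dots,a_n\ge0$. Suppose that $\sum_i\PP(|e_i|>a_i)\le\beta(s+1)$, and that every $h$ with $\|h\|\le t$ satisfies $|\ip{v_i}h|>\eps-a_i$ for fewer than $m-s$ agents. Then
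$$\delta^*\le\bPhi\big(t-\Phi^{-1}(\beta)\big).$$
\end{prop}

Conditions \eqref{ftz} follow from the case of no displacement: take $h=0$ and $A=\mathcal N$ in (a), and $t=0$, $a_i=\eps$ and $s=m-1$ in (b). With a suitable displacement the two bounds meet, at a value given by the following quantity.

\begin{defi}
The capacity of a nonempty coalition $A\subseteq\mathcal N$ is
$$
\capa(A)=\Big[\min_\mu\Var\Big(\sum_{i\in A}\mu_ie_i\Big)\Big]^{-1},
$$
where $\mu$ ranges over probability vectors on $A$. The capacity of the network at size $m$ is $C_m=\min_{|A|=m}\capa(A)$.
\end{defi}

Clearly $\rho\le C_1\le\dots\le C_n$. By \eqref{bayes}, capacity depends on the profile only through the signal counts and the pairwise overlaps. It also has a dual form,
\begin{equation}\label{dual}
\capa(A)=\min\big\{\|h\|^2:\ |\ip{v_i}h|\ge1\text{ for all }i\in A\big\}.
\end{equation}
Thus $\eps\sqrt{C_m}$ is the size of the smallest shock that moves $m$ errors by at least $\eps$ each.

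We measure $\delta^*$ by $T=\max\{0,\bPhi^{-1}(\delta^*)\}$. For $\delta<1/2$, learning occurs if and only if $T\ge\bPhi^{-1}(\delta)$. With $\tau_{\min}=\min_i\tau_i$ and $0\le s<n$, put
$$
R(c)=\min\Big\{\Big(\frac c\rho\Big)^{1/4},\Big(\frac c{\tau_{\min}}\Big)^{1/2}\Big\},\qquad
\zeta_s=\bPhi^{-1}\Big(\frac{s+1}{4n}\Big)\le\sqrt{2\log\frac{2n}{s+1}} .
$$

\begin{theo}\label{main}
For every network and every pure profile, the following hold.\\
(a) For each integer $0\le s\le n-m$,
$$T\le\eps\sqrt{C_{m+s}}+\zeta_sR(C_{m+s}).$$
(b) For each integer $0\le s<m$,
$$T\ge\eps\sqrt{C_{m-s}}-\zeta_sR(C_{m-s}).$$
Hence, for $\delta<1/2$, $(\eps,\beps,\delta)$-learning fails if the right side of (a) is below $\bPhi^{-1}(\delta)$, and occurs if the right side of (b) is at least $\bPhi^{-1}(\delta)$.
\end{theo}

With $s=\lfloor\eta n\rfloor$ we have $\zeta_s\le\sqrt{2\log(2/\eta)}$, so the population size disappears from the remainder. No agent is assumed to be well informed. A poorly informed agent has large fluctuations of her own, but she also relies heavily on the prior, so a moderately unusual state makes her wrong in any case. Balancing these two effects gives the power $1/4$.

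For a numerical illustration, take $10^7$ agents in disjoint cliques of size $1000$, each holding the signals of her clique, with $\rho=\brho=1$ and $\eps=\beps=0.1$. Conditions \eqref{ftz} are inconclusive at $\delta=0.01$. Part (b) with $s=m/2$ gives $T>16.8$, so learning occurs even at $\delta=10^{-60}$.

The change from $m$ to $m\pm s$ can usually be avoided.

\begin{coro}\label{noslack}
For every network and every pure profile,\\
(a) $|T-\eps\sqrt{C_m}|\le\sqrt{2\log(2n)}\,R(C_m)$ for all $m$;\\
(b) given $\beta\in(0,1)$, all but at most $\beta n$ values of $m$ satisfy, for every $\eps$,
$$
|T-\eps\sqrt{C_m}|\le\eps\sqrt\rho+2\Big(\frac{C_m}\rho\Big)^{1/4}\sqrt{\log\frac{8C_m}{\rho\beta}} .
$$
\end{coro}

The next result shows that the error terms describe real effects.

\begin{prop}\label{sharp}
Fix $\eps,\rho,\brho$.\\
(a) If the agents form disjoint cliques of size $k$ and $S_i$ is the clique of $i$, then
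$$
\lim_{k\to\infty}\ \lim_{n\to\infty,\ k\mid n}\ \frac{T-\eps\sqrt{C_m}}{R(C_m)}=\Phi^{-1}(\beps).
$$
The limit is unchanged if $C_m$ is replaced by $C_{m\pm s}$, where $s=\lfloor n\min\{\beps,1-\beps\}/2\rfloor$.\\
(b) For $\beps=1/2$ there is a sequence of disjoint unions of cliques with $C_m\asymp\log^2n$ and $\liminf T/(\eps\sqrt{C_m})>1$.
\end{prop}

By (a), the power $1/4$ is optimal in both parts of Theorem \ref{main}. So is the coefficient one in front of $\zeta_s$, since for this $s$ the ratio of $\lim_n\zeta_s$ to $|\Phi^{-1}(\beps)|$ tends to one as $\beps$ tends to $0$ or $1$. Corollary \ref{noslack}(a) gives $T\sim\eps\sqrt{C_m}$ when $C_m\gg\log^2n$, and by (b) this threshold cannot be lowered.

We now ask how much the counts $k_i$ reveal. Let $k_{(1)}\le\dots\le k_{(n)}$ be their ordered values and put
$$
\Lambda_n(k)=\frac{(\rho+\brho k)^2}{\rho+\brho k^2/n}.
$$

\begin{prop}\label{counts}
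Let $n\ge3$ and $k_1,\dots,k_n\in\{1,\dots,n\}$. Consider all families of sets $S_i\ni i$ with $|S_i|=k_i$.\\
(a) Every family satisfies $\tau(k_{(m)})\le C_m\le\Lambda_n(k_{(m)})$ for all $m$.\\
(b) Some family satisfies $C_m\le\tau(k_{(m)})+2\brho+\brho^2/\rho$ for all $m$.\\
(c) Some family satisfies, for all $m\ge1$ and $0\le s\le n-m$,
$$
C_{m+s}\ge\Lambda_n(k_{(m)})\Big[1+\frac{(8+\log n)(1+\sqrt{\brho n/\rho})}{s+1}\Big]^{-1}.
$$
\end{prop}

The bracket tends to one when $s\gg\sqrt n\log n$. If every agent has $k\to\infty$ signals, the capacity can therefore be asymptotic to $\brho k$ or to $\Lambda_n(k)\asymp\min\{k^2,n\}$. Both cases arise in equilibrium by Lemma \ref{realize}. Hence no condition on the counts, however elaborate, can close the gap in \eqref{ftz}.

Computing $C_m$ involves a minimum over coalitions. If one gives up the sharp constant, a convex quadratic program suffices. Define
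$$
V(\alpha)=\min\Big\{\Var\Big(\frac1n\sum_iw_ie_i\Big):\ w\in[0,1]^n,\ \frac1n\sum_iw_ip_i\ge1-\alpha\Big\},
$$
with $V(\alpha)=\infty$ if there is no feasible $w$.

\begin{prop}\label{qp}
For $0<\eta<\min\{\beps,1-\beps\}$,
$$
\bPhi\Big(\bPhi^{-1}(\eta/2)+\frac{2\eps}{\eta\sqrt{V(\beps+\eta)}}\Big)\le\delta^*\le\exp\Big(-\frac{\eta^4\eps^2}{8V(\beps-\eta)}\Big).
$$
\end{prop}

The constants depend only on $\eta$. The average in \eqref{ftz} decides whether the program is feasible, while the value of the program gives the order of the exponent.

These results are most informative for small $\delta$. For moderate $\delta$ an additive approximation is more useful. Define the influence of signal $j$ by $\iota_j=n^{-1}\sum_{i:\,j\in S_i}\brho/\tau_i$, so that $\sum_j\iota_j\le1$. For $H\subseteq\mathcal N$ let $Q_H=\EE[W\mid\theta,(z_j)_{j\in H}]$, which is an average of normal probabilities.

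\begin{prop}\label{moderate}
Let $\Delta=\big(\sum_{j\notin H}\iota_j^2/(\brho\eps^2)\big)^{1/4}$. For every $\eta>0$,
$$
\PP(Q_H\ge\beps+\eta)-2\Delta/\eta\le\delta^*\le\PP(Q_H\ge\beps-\eta)+2\Delta/\eta .
$$
\end{prop}

If $H$ consists of the $d$ most influential signals, then $\Delta^4\le1/(\brho\eps^2(d+1))$ for every $n$. If no signal is influential, we may take $H$ empty, and $Q_H$ becomes
\begin{equation}\label{Q}
Q(\theta)=\frac1n\sum_i\Big[\bPhi\Big(\frac{\eps\tau_i-\rho\theta}{\sqrt{\brho k_i}}\Big)+\bPhi\Big(\frac{\eps\tau_i+\rho\theta}{\sqrt{\brho k_i}}\Big)\Big],
\end{equation}
a strictly increasing function of $|\theta|$. Up to small changes in $\beps$ and $\delta$, learning is then equivalent to the single inequality $Q\big(\bPhi^{-1}(\delta/2)/\sqrt\rho\big)\le\beps$.

\section{Perfect Learning and the Rates}

A \textit{society} is a sequence of networks with $n\to\infty$, each with a pure profile. We do not require links to persist as $n$ grows. Throughout this section $\eps,\beps,\rho,\brho$ are fixed, and $\delta_n^*$ is the value of $\delta^*$ in $G_n$.

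\subsection{Perfect Learning}

In the terminology of FTZ, \textit{$\delta$-perfect learning} occurs if $\delta_n^*\to0$. They give sufficient conditions for it. The following condition is also necessary. Let $F_n(K)$ be the fraction of agents in $G_n$ with $k_i\le K$.

\begin{prop}\label{perfect}
A society achieves $\delta$-perfect learning if and only if
$$\limsup_{n\to\infty}F_n(K)\le\beps\qquad\text{for every }K .$$
\end{prop}

The criterion does not involve $\eps$, and involves the precisions only through the profile. Equality is allowed because each poorly informed agent has her own noise, so a positive share of such agents are right by chance. It is not enough that $k_i\to\infty$ for each fixed $i$, as one sees when the first $\lfloor\sqrt n\rfloor$ agents form a clique and the others are isolated. The divergence in Proposition 2 of FTZ must therefore be understood uniformly over most agents.

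\subsection{Learning Rates}

The fastest learning rate of a society is the sequence $\delta_n^*$. Theorem \ref{main} identifies its exponent.

\begin{coro}\label{rates}
Suppose $c_n=C_{\lceil\beps n\rceil}\to\infty$. If either $c_n/\log^2n\to\infty$, or $C_{m_n}\sim c_n$ whenever $m_n=\beps n+o(n)$, then
$$\log(1/\delta_n^*)\sim\eps^2c_n/2 .$$
\end{coro}

When everyone holds all $n$ signals, the exponent is $\eps^2\brho n/2$. Now $\Lambda_n(k)\sim\brho n$ if and only if $k/\sqrt n\to\infty$. By Proposition \ref{counts} and Corollary \ref{noslack}(a), this is exactly the condition under which $k$ signals per agent can achieve the same exponent.

\begin{examp}[\textsc{Disjoint Cliques}]\label{cliques}
The agents form cliques of size $k$, with $k\to\infty$ and $k=o(n)$, and each holds the signals of her clique.
\end{examp}
Members of a clique have the same error. For a coalition that meets $b$ cliques, the best average weights these cliques equally and has variance $(\rho+\brho k/b)/\tau(k)^2$. Hence
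\begin{equation}\label{cliquecap}
C_m=\frac{\tau(k)^2}{\rho+\brho k/\lceil m/k\rceil},\qquad
\log\frac1{\delta_n^*}\sim\frac{\eps^2}2\cdot\frac{\brho^2k^2}{\rho+\brho k^2/(\beps n)} .
\end{equation}
Proposition 4 of FTZ gives an exponent of order $k$, which is all that \eqref{ftz} can give. For $k=\sqrt n$ the true exponent is of order $n$.

\begin{examp}[\textsc{More Links, Slower Learning}]\label{links}
In Example \ref{cliques} take $k=o(\sqrt n)$, and add links from the first clique to every agent.
\end{examp}
Every $S_i$ weakly grows. Put $h_j=\tau(2k)/(k\sqrt{\brho})$ on the first clique and $h_j=0$ elsewhere. Then \eqref{dual} gives $C_n\le\tau(2k)^2/(\brho k)$. By Theorem \ref{main}(a) with $s=n-m$, the exponent falls from order $k^2$ to at most $(2+o(1))\eps^2\brho k$. No agent is less accurate than before, yet collective failure is far more likely.

\begin{examp}[\textsc{Binary Tree}]\label{tree}
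The network is a binary tree with $D$ layers, so $n=2^D-1$. Information flows from the root, and each agent holds the signals of all her ancestors, as in Example 4(ii) of FTZ.
\end{examp}
FTZ obtain a polynomial rate. We show that for $\beps=2^{-j}$, with $j\ge1$ an integer,
\begin{equation}\label{treerate}
\log\frac1{\delta_n^*}\sim\frac{\eps^2\brho^2(\log_2n)^2}{2\,(\rho+(j+2)\brho)} .
\end{equation}
If the links are reversed, the agents in the lowest $d$ layers hold fewer than $2^d$ signals each and form a fraction at least $1-2^{-d}$ of the population. By Proposition \ref{perfect}, $\delta$-perfect learning then fails for every $\beps<1$. The rate $n^{-3/4}$ stated for this case in Example 5(ii) of the 2012 version of FTZ therefore cannot hold, and their ranking of the two trees is reversed.

Finally, FTZ ask about unequal precisions and correlated signals. The leading term of Theorem \ref{main} survives under any Gaussian information. Suppose that each agent observes a finite vector, that these vectors and $\theta$ are jointly Gaussian, and that each agent reports her posterior mean and has posterior precision $\tau_i<\infty$. Write $e_i=\ip{v_i}g$ for a standard Gaussian vector $g$, and define capacity by \eqref{dual}.

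\begin{prop}\label{gauss}
For every $\gamma\in(0,1)$ there is $K=K(\eps,\rho,\gamma)$ such that, for every such information structure and every integer $s\ge\gamma n$ with $s<m\le n-s$,
$$
(1-\gamma)\eps\sqrt{C_{m-s}}-K\le T\le(1+\gamma)\eps\sqrt{C_{m+s}}+K .
$$
\end{prop}

\section{Remarks and Further Research}

Signal counts decide whether a society learns. The rate depends also on how the agents' information overlaps, and capacity measures this dependence with the correct constant and an optimal remainder.

Some questions remain. Theorem \ref{main} gives the asymptotics of $\log\delta^*$, and does not determine $\delta^*$ up to a constant factor. We give no efficient algorithm for $C_m$ itself, and the powers of $\eta$ in Proposition \ref{qp} have not been optimized. The families in Proposition \ref{counts} are built separately for each $n$, and it would be interesting to attain the same capacities in a society that keeps its links. Lastly, an agent's payoff does not reflect the overlap of her signals with those of others. Example \ref{links} suggests studying the cost of this externality when agents choose their own links.

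\newpage
\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

We use four published results. Here $g$ is a standard Gaussian vector, $B$ is a Borel set and $t\ge0$.
\begin{itemize}
\item[(F1)] If $\PP(g+h\in B)\ge\Phi(x)$, then $\PP(g\in B)\ge\Phi(x-\|h\|)$ \citep{KL}.
\item[(F2)] If $\PP(g\in B)\ge\Phi(x)$, then $\PP(\mathrm{dist}(g,B)\le t)\ge\Phi(x+t)$ \citep{Bo,ST}.
\item[(F3)] If $f$ is $L$-Lipschitz, then $\Var f(g)\le L^2$ and $\PP(f(g)\le\EE f(g)-t)\le\exp(-t^2/(2L^2))$ \citep[Theorems 3.20 and 5.6]{BLM}.
\item[(F4)] If $Y$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most one, then $\EE\lambda_{\max}(Y)\le(\mathrm e-1)\lambda_{\max}(\EE Y)+\log n$ \citep[Theorem 5.1.1]{Tr}.
\end{itemize}
We write $u=(1,0,\dots,0)$, and $|h|$ for the vector of absolute values of the entries of $h$.

\begin{proof}{Lemma \ref{realize}}
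By hypothesis, $\bar r\psi$ exceeds both $\psi-1/\tau(1)$ and $\bar r^2\psi$. Choose $k_0\ge2$ so that $\bar r(\psi-1/\tau(k_0))$ also exceeds both. An agent with $|S_i|\ge k_0$ holds exactly $S_i$ after one round, whatever the others do. Exiting at once pays $\psi-1/\tau(1)$, and waiting two or more rounds pays at most $\bar r^2\psi$. So one round is strictly dominant. An agent with $|S_i|=1$ has no incoming link, and her only strategy is $l_i=0$.
\end{proof}

\begin{proof}{Proposition \ref{general}}
Let $\mathcal F$ be the set of $x$ such that $|\ip{v_i}x|>\eps$ for at least $m$ agents. Then $\delta^*=\PP(g\in\mathcal F)$.

(a) If $g+h\notin\mathcal F$, then at least $s+1$ members of $A$ satisfy $|e_i+\ip{v_i}h|\le\eps$. By Markov's inequality, $\PP(g+h\in\mathcal F)\ge1-\beta=\Phi(-\Phi^{-1}(\beta))$. Apply (F1).

(b) Let $B$ be the closed set of $x$ such that $|\ip{v_i}x|>a_i$ for at most $s$ agents. By Markov's inequality, $\PP(g\in B)\ge1-\beta$. If $x\in\mathcal F$ and $x'\in B$, then $|\ip{v_i}{x-x'}|>\eps-a_i$ for at least $m-s$ agents, so $\|x-x'\|>t$. Thus every point of $\mathcal F$ is at distance more than $t$ from $B$. Apply (F2).
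\end{proof}

\begin{proof}{\eqref{dual} and Theorem \ref{main}}
Fix a coalition $A$ with capacity $c$ and optimal weights $\mu$, and put $y=\sum_{i\in A}\mu_iv_i$. This is the point of least norm in the convex hull of $\{v_i:i\in A\}$. Therefore
\begin{equation}\label{proj}
\ip{v_i}y\ge\|y\|^2=1/c\qquad(i\in A).
\end{equation}
Since the $v_i$ have nonnegative entries, every $h$ satisfies
\begin{equation}\label{abs}
\sum_{i\in A}\mu_i|\ip{v_i}h|\le\ip y{|h|}\le\|h\|/\sqrt c .
\end{equation}
By \eqref{abs}, every feasible vector in \eqref{dual} has squared norm at least $c$. By \eqref{proj}, the vector $cy$ is feasible and attains this value. This proves \eqref{dual}.

(a) Choose $A$ with $|A|=m+s$ and $c=C_{m+s}$. Let $\hat y=\sqrt c\,y$, a unit vector, and write $\zeta=\zeta_s>0$. Consider
$$
h=\eps\sqrt c\,\hat y+\frac\zeta2\Big(\frac c\rho\Big)^{1/4}(\hat y+u),\qquad
h'=\Big(\eps+\frac\zeta{\sqrt{\tau_{\min}}}\Big)\sqrt c\,\hat y .
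$$
For $i\in A$, \eqref{bayes}, \eqref{proj} and the inequality of arithmetic and geometric means give
$$
\ip{v_i}h\ge\eps+\frac\zeta2\Big(\frac c\rho\Big)^{1/4}\Big(\frac1{\sqrt c}+\frac{\sqrt\rho}{\tau_i}\Big)\ge\eps+\frac\zeta{\sqrt{\tau_i}} .
$$
By \eqref{proj}, also $\ip{v_i}{h'}\ge\eps+\zeta/\sqrt{\tau_i}$. The shorter of $h$ and $h'$ has norm at most $\eps\sqrt c+\zeta R(c)$. After this displacement, each member of $A$ is right with probability at most $\bPhi(\zeta)=(s+1)/(4n)$. Proposition \ref{general}(a) with $\beta=1/2$ gives the claim.

(b) For any coalition $A$, \eqref{bayes} gives $\sum_{i\in A}\mu_i/\tau_i=y_0/\sqrt\rho\le(\rho c)^{-1/2}$. By Jensen's inequality and $\tau_i\ge\tau_{\min}$,
\begin{equation}\label{key}
\sum_{i\in A}\frac{\mu_i}{\sqrt{\tau_i}}\le\min\big\{(\rho c)^{-1/4},\tau_{\min}^{-1/2}\big\}=\frac{R(c)}{\sqrt c}.
\end{equation}
Put $C=C_{m-s}$ and $t=\eps\sqrt C-\zeta_sR(C)$. We may assume $t>0$, since $T\ge0$. Let $a_i=\zeta_s/\sqrt{\tau_i}$, so that $\sum_i\PP(|e_i|>a_i)=(s+1)/2$. Suppose $|\ip{v_i}h|>\eps-a_i$ on a coalition $A$ of size $m-s$. Its capacity $c$ is at least $C$. Averaging with the weights $\mu$ and using \eqref{abs} and \eqref{key}, we get
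$$
\eps<\frac{\|h\|+\zeta_sR(c)}{\sqrt c}\le\frac{\|h\|+\zeta_sR(C)}{\sqrt C},
$$
because $R(c)/\sqrt c$ is nonincreasing. Hence $\|h\|>t$. Proposition \ref{general}(b) with $\beta=1/2$ gives $\delta^*\le\bPhi(t)$.
\end{proof}

\begin{proof}{Corollary \ref{noslack}}
For (a), take $s=0$. For (b), put $\omega_m=\sqrt{C_m/\rho}\ge1$. For each integer $j\ge1$, the set $I_j=\{m:j\le\omega_m<j+1\}$ is an interval. Discard its first $s_j$ and last $s_j$ elements, where $s_j=\lfloor\beta n/(2j(j+1))\rfloor$. In total at most $\beta n$ values are discarded.

If $m\in I_j$ remains, then $m\pm s_j\in I_j$. Hence $|\sqrt{C_{m\pm s_j}}-\sqrt{C_m}|\le\sqrt\rho$ and $R(C_{m\pm s_j})\le\sqrt{2\omega_m}$. Moreover $2n/(s_j+1)\le4j(j+1)/\beta\le8\omega_m^2/\beta$. Apply Theorem \ref{main} with $s=s_j$.
\end{proof}

\begin{proof}{Proposition \ref{sharp}}
Write $\tau=\tau(k)$. The formula for $C_m$ in \eqref{cliquecap} holds for all $k$ dividing $n$.

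(a) As $n\to\infty$, both $C_m$ and $C_{m\pm s}$ tend to $\tau^2/\rho$, and their values of $R$ tend to $\sqrt{\tau/\rho}$. Given $\theta$, the cliques are independent, so $W\to Q(\theta)$ in probability, with $Q$ as in \eqref{Q}. For large $k$ we have $Q(0)<\beps$, so $Q(\theta_k)=\beps$ for a unique $\theta_k>0$, and $\delta^*\to2\bPhi(\sqrt\rho\,\theta_k)$. As $k\to\infty$, the second term in \eqref{Q} tends to zero uniformly over $\theta\ge0$. Therefore
$$
\rho\theta_k=\eps\tau+\big(\Phi^{-1}(\beps)+o(1)\big)\sqrt{\brho k}.
$$
The claim follows because $\bPhi^{-1}(2\bPhi(x))=x+o(1)$ as $x\to\infty$.

(b) Take $b=\lceil\mathrm e^k\rceil$ cliques of size $k$ and one clique of size $kb$. Then $m=kb$ and $\log n\sim k$. A coalition that meets the large clique has capacity at least $\tau(kb)$. So for large $k$ the minimum is attained by the union of the small cliques, and $C_m\sim\tau^2/\rho$.

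Condition on a value of $g_0$ with $\sqrt\rho\,|g_0|\le\eps\tau+k\sqrt{\brho}$. A small clique is right when $|\sqrt\rho\,g_0+\sqrt{\brho k}\,Z|\le\eps\tau$, where the variables $Z$ are standard normal and independent across cliques. For large $k$, this defines an interval for $Z$ of length at least one that meets $[-\sqrt k,\sqrt k]$. Its probability is at least $(2\pi)^{-1/2}\exp(-(\sqrt k+1)^2/2)$. Failure requires that the large clique is wrong or that all small cliques are wrong. Hence
$$
\delta^*\le2\bPhi\Big(\frac{\eps\tau+k\sqrt{\brho}}{\sqrt\rho}\Big)+\exp\big(-\mathrm e^{k/2+o(k)}\big)+2\bPhi\big(\eps\sqrt{\tau(kb)}\big).
$$
The first term dominates, so $\liminf T/(\eps\sqrt{C_m})\ge1+1/(\eps\sqrt{\brho})$.
\end{proof}

\begin{proof}{Proposition \ref{counts}}
Write $k=k_{(m)}$.

(a) Every coalition of size $m$ contains an agent with $k_i\ge k$. Giving her all the weight shows $C_m\ge\tau(k)$. Next, let $h_0=\sqrt\rho$ and $h_j=\sqrt{\brho}\,k/n$ for $j\ge1$, so that $\|h\|^2=\rho+\brho k^2/n$. The quantity $\ip{v_i}h=(\rho+\brho k_ik/n)/\tau(k_i)$ is nonincreasing in $k_i$. It is thus at least $\|h\|^2/\tau(k)$ whenever $k_i\le k$. Rescaling $h$ in \eqref{dual} gives $C_m\le\Lambda_n(k)$.

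(b) Let $S_i$ consist of $i$ and the $k_i-1$ smallest other indices. Take $h_0=(\rho+\brho)/\sqrt\rho$, $h_j=\sqrt{\brho}$ for $1\le j\le k$, and $h_j=0$ otherwise. If $k_i\le k$, then $\tau_i\ip{v_i}h\ge\rho+\brho+\brho(k_i-1)=\tau_i$. So $C_m\le\|h\|^2$, which is the stated bound.

(c) Independently for each $i$, let $S_i$ consist of $i$ and a uniformly chosen set of $k_i-1$ other agents. Put $\xi_i=k_i^{-1/2}(\mathbf 1_{S_i}-(k_i/n)\mathbf 1)\in\mathbb R^n$. Then $\xi_i\perp\mathbf 1$ and $\|\xi_i\|\le1$.

The matrix $M_i=\EE\xi_i\xi_i^\top$ has trace at most one and annihilates $\mathbf 1$. By symmetry among the agents other than $i$, it acts as a scalar on $\{x:x_i=0,\ x\perp\mathbf 1\}$, a space of dimension $n-2$. Its remaining eigenvector is the unit vector $f_i$ in the direction $\mathbf 1_{\{i\}}-\mathbf 1/n$. Thus $M_i\preceq f_if_i^\top+I/(n-2)$. Since $\sum_if_if_i^\top=\frac n{n-1}(I-\mathbf 1\mathbf 1^\top/n)$, we get $\lambda_{\max}(\sum_iM_i)\le9/2$. By (F4) we can fix a realization with $\lambda_{\max}(\sum_i\xi_i\xi_i^\top)\le8+\log n$.

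A coalition of size $m+s$ contains a set $B$ of $s+1$ agents with $k_i\ge k$. Let $\bar v$ and $a$ be the averages of $v_i$ and $1/\tau_i$ over $B$. Splitting the last $n$ coordinates of $\bar v$ along $\mathbf 1$ and its orthogonal complement gives
$$
\|\bar v\|^2=\rho a^2+\frac{(1-\rho a)^2}{\brho n}+\Big\|\frac1{s+1}\sum_{i\in B}\frac{\sqrt{\brho k_i}}{\tau_i}\,\xi_i\Big\|^2 .
$$
The sum of the first two terms is increasing for $a\ge1/\tau(n)$, and $1/\tau(n)\le a\le1/\tau(k)$. Its value at $a=1/\tau(k)$ is $1/\Lambda_n(k)$. In the third term, $\brho k_i/\tau_i^2\le1/\tau(k)$. Therefore
$$
\frac1{C_{m+s}}\le\frac1{\Lambda_n(k)}+\frac{8+\log n}{(s+1)\tau(k)} .
$$
Finally, $\rho+\brho k^2/n\ge\max\{\rho,k\sqrt{\rho\brho/n}\}$ implies $\Lambda_n(k)/\tau(k)\le1+\sqrt{\brho n/\rho}$.
\end{proof}

The next two proofs use the function $\chi_\gamma(x)=\min\{1,(\eps-|x|)_+/(\gamma\eps)\}$, where $0<\gamma\le1$. It is $(\gamma\eps)^{-1}$-Lipschitz and at most $\mathbf 1(|x|\le\eps)$. On $[0,\eps]$ it has average $1-\gamma/2$, and both it and the density of $|e_i|$ are nonincreasing. Chebyshev's integral inequality gives
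\begin{equation}\label{ramp}
\EE\chi_\gamma(e_i)\ge(1-\gamma/2)p_i .
\end{equation}

\begin{proof}{Proposition \ref{qp}}
For the upper bound we may assume $V=V(\beps-\eta)<\infty$. Take an optimal $w$ and put $f(g)=n^{-1}\sum_iw_i\chi_\eta(\ip{v_i}g)$. As in \eqref{abs}, nonnegativity of the $v_i$ shows that $f$ is $\sqrt V/(\eta\eps)$-Lipschitz. By \eqref{ramp},
$$\EE f\ge(1-\eta/2)(1-\beps+\eta)\ge1-\beps+\eta/2 .$$
On the event $W\ge\beps$ we have $f\le1-\beps$. Apply (F3) with $t=\eta/2$.

For the lower bound put $V=V(\beps+\eta)$, which is positive because every $v_{i0}$ is positive. We find $h$ with $\|h\|=2\eps/(\eta\sqrt V)$ and
\begin{equation}\label{shifted}
\frac1n\sum_i\PP(|e_i+\ip{v_i}h|\le\eps)\le1-\beps-\eta/2 .
\end{equation}
Since $n-m+1\ge n(1-\beps)$, Proposition \ref{general}(a) then applies with $A=\mathcal N$ and $\beta=1-\eta/2$, and gives the result.

If $V=\infty$, take $h=0$. Otherwise let $y=n^{-1}\sum_iw_iv_i$ for an optimal $w$. As in \eqref{proj}, every feasible $w'$ satisfies $n^{-1}\sum_iw_i'\ip{v_i}y\ge\|y\|^2=V$. The indicator of $J=\{i:\ip{v_i}y<V\}$ is therefore infeasible, which means $n^{-1}\sum_{i\in J}p_i<1-\beps-\eta$. Take $h=2\eps y/(\eta V)$. For $i\in J$, the probability in \eqref{shifted} is at most $p_i$. For $i\notin J$ we have $d=\ip{v_i}h\ge2\eps/\eta$, and the probability equals $\PP(d-\eps\le e_i\le d+\eps)$. The density of $e_i$ decreases on $[0,d+\eps]$ and has mass at most $1/2$ there, so this is at most $\eps/(d+\eps)\le\eta/2$. This proves \eqref{shifted}.
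\end{proof}

\begin{proof}{Proposition \ref{moderate}}
By Markov's inequality it suffices to show $\EE|W-Q_H|\le2\Delta$. This is trivial if $\Delta>1$, and also if $\Delta=0$, since then $H=\mathcal N$. Otherwise put $f=n^{-1}\sum_i\chi_\Delta(e_i)$, and let $\EE_H$ denote expectation given $\theta$ and $(z_j)_{j\in H}$. The variable $X=1-W-f$ is nonnegative, and $\EE X\le\Delta/2$ by \eqref{ramp}. So $\EE|X-\EE_HX|\le\Delta$.

Coordinate $j\ge1$ of $n^{-1}\sum_iv_i$ is $\iota_j/\sqrt{\brho}$. As a function of $(g_j)_{j\in\mathcal N\setminus H}$, $f$ therefore has Lipschitz constant at most $(\Delta\eps)^{-1}(\sum_{j\notin H}\iota_j^2/\brho)^{1/2}=\Delta$. By (F3), $\EE|f-\EE_Hf|\le\Delta$. Add the two bounds.
\end{proof}

\begin{proof}{Proposition \ref{perfect}}
Suppose $F_n(K)\ge\beps+2\eta$ along a subsequence, with $\eta>0$. Put $s=\lfloor\eta n\rfloor$. For large $n$ in the subsequence, $k_{(m+s)}\le K$, so $C_{m+s}\le\tau(K)^2/\rho$ by Proposition \ref{counts}(a). By Theorem \ref{main}(a), $T$ is bounded there, and $\delta_n^*$ does not tend to zero.

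For the converse, fix $\beta\in(0,1)$ and write $q(K)=2\bPhi(\eps\sqrt{\tau(K)})$. Choose $K$ with $q(K)\le\beta\beps/2$. If $F_n(K)\le\beps/2$, failure requires at least $\beps n/2$ wrong agents with $k_i>K$, so $\delta_n^*\le\beta$ by Markov's inequality. We treat the remaining $n$ in two steps.

\textsc{Step 1.} We show that there is $c>0$, independent of $n$, such that with probability at least $1-\beta-o(1)$, at least $cn$ agents with $k_i\le K$ are right. Join two such agents if either holds the other's signal. This graph has average degree at most $2(K-1)$. By Tur\'an's theorem it has an independent set $I$ with $|I|\ge nF_n(K)/(2K-1)\ge\beps n/(4K)$.

For $i\in I$ write $e_i=b_i+\brho z_i/\tau_i$. Then $b_i$ is a function of $\theta$ and $(z_j)_{j\notin I}$, and $\EE b_i^2\le1/\rho$. By Markov's inequality, with probability at least $1-\beta$, at least half of $I$ has $b_i^2\le2/(\rho\beta)$. Given $\theta$ and $(z_j)_{j\notin I}$, these agents are right independently, each with probability at least some $c_0>0$ that depends only on $K,\beta,\eps,\rho,\brho$. Chebyshev's inequality gives the claim with $c=c_0\beps/(16K)$.

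\textsc{Step 2.} Choose $K'\ge K$ with $q(K')\le\beta c/2$. With probability at least $1-\beta$, fewer than $cn/2$ agents with $k_i>K'$ are wrong. For large $n$, the hypothesis gives $F_n(K')<\beps+c/2$. On this event and that of Step 1,
$$W<F_n(K')-c+c/2<\beps .$$
Hence $\limsup\delta_n^*\le2\beta$, and $\beta$ was arbitrary.
\end{proof}

\begin{proof}{Corollary \ref{rates}}
Apply Theorem \ref{main} with $s=0$ in the first case and $s=\lfloor n/c_n\rfloor$ in the second. In both cases $C_{m\pm s}\sim c_n$ and $\zeta_s=o(c_n^{1/4})$. Hence $T\sim\eps\sqrt{c_n}$, and $-\log\bPhi(T)\sim T^2/2$.
\end{proof}

\begin{proof}{\eqref{treerate}}
Let $m=(2^{-j}+o(1))n$ and $r_d=\rho+(d+2)\brho$. By Corollary \ref{rates} it suffices to show $C_m\sim(\brho D)^2/r_j$. Number the levels from $0$ at the root.

From any coalition of size $m$, remove the $o(n)$ agents at levels less than $D-\sqrt D$, and call the rest $A$. On $A$ we have $\tau_i\ge(1-o(1))\brho D$. Let $\pi_a$ be the fraction of $A$ holding signal $a$. Over the nodes $a$ at level $d$, these fractions sum to at most one, and each is at most $\min\{1,2^{-d}n/|A|\}$. Hence
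$$\sum_a\pi_a^2\le(1+o(1))\sum_{d\ge0}\min\{1,2^{j-d}\}=j+2+o(1).$$
The uniform average of the errors over $A$ thus has variance at most $(1+o(1))r_j/(\brho D)^2$. This gives the lower bound on $C_m$.

For the upper bound, fix a node $a$ at level $d$. Define $y$ by $y_0=\sqrt\rho$, by $y_b=\sqrt{\brho}$ if $b$ is $a$ or an ancestor of $a$, by $y_b=2^{-l}\sqrt{\brho}$ if $b$ is a descendant $l$ levels below $a$, and by $y_b=0$ otherwise. Then $\|y\|^2\le r_d$, and $\tau_i\ip{v_i}y=r_d-2^{-l}\brho$ for a descendant $i$ lying $l$ levels below $a$. The descendants with $l\ge\sqrt D$ number $(2^{-d}-o(1))n$. A positive multiple of $y$ of norm at most $(1+o(1))\brho D/\sqrt{r_d}$ is feasible for them in \eqref{dual}.

Add these nonnegative vectors for a node at level $j$ and for a node at a fixed level $d>j$ outside its subtree. For large $n$ the sum is feasible for more than $m$ agents. So $\limsup\sqrt{C_m}/(\brho D)\le r_j^{-1/2}+r_d^{-1/2}$. Let $d\to\infty$.
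\end{proof}

\begin{proof}{Proposition \ref{gauss}}
Choose coordinates with $g_0=-\sqrt\rho\,\theta$. A posterior mean is uncorrelated with its error, so $\Cov(e_i,-\theta)=\Var(e_i)$. Thus $v_{i0}=\sqrt\rho/\tau_i$ still holds, and $\tau_i\ge\rho$. Proposition \ref{general} also holds, because its proof used no property of the $v_i$. Put $s'=\lfloor s/2\rfloor$, $\zeta=\bPhi^{-1}(\gamma/8)$ and $a_i=\zeta/\sqrt{\tau_i}$. Then $\sum_i\PP(|e_i|>a_i)\le(s'+1)/2$.

\textsc{Step 1.} We find $K$ with the following property. If $|\ip{v_i}h|\ge\eps-a_i$ on a set $A$, then some $h'$ with $\|h'\|\le(1+\gamma)\|h\|+K$ satisfies $|\ip{v_i}{h'}|\ge\eps+a_i$ for all but at most $s'$ members of $A$.

For $b\ge0$ put $h_b=(1+\gamma)h+bu$, and say that $b$ misses $i\in A$ if $|\ip{v_i}{h_b}|<\eps+a_i$. In that case the triangle inequality gives
$$\gamma\eps<3\zeta/\sqrt{\tau_i}+b\sqrt\rho/\tau_i,$$
which bounds $\tau_i$ from above in terms of $b,\eps,\rho,\gamma$. If $b'>b$ also misses $i$, then $(b'-b)\sqrt\rho/\tau_i<2(\eps+\zeta/\sqrt\rho)$, which bounds $b'$ in the same terms. With $J=\lceil2/\gamma\rceil$, we can therefore choose $0=b_1<\dots<b_J=K$, depending only on $\eps,\rho,\gamma$, so that no agent is missed twice. One of these values misses at most $n/J\le s/2$ agents, and hence at most $s'$.

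\textsc{Step 2.} Apply Step 1 to a vector of norm $\eps\sqrt{C_{m+s}}$ with $|\ip{v_i}h|\ge\eps$ for $m+s$ agents. After displacement by $h'$, at least $m+s'$ agents are each right with probability at most $\bPhi(\zeta)$. Proposition \ref{general}(a), with $s'$ and $\beta=1/2$, gives $T\le\|h'\|$. This is the upper bound.

Conversely, suppose $|\ip{v_i}h|>\eps-a_i$ for $m-s'$ agents. Step 1 gives $h'$ with $|\ip{v_i}{h'}|\ge\eps$ for at least $m-s$ agents, so $\eps\sqrt{C_{m-s}}\le(1+\gamma)\|h\|+K$. Hence $\|h\|>t$, where $t=(1-\gamma)\eps\sqrt{C_{m-s}}-K$. If $t>0$, Proposition \ref{general}(b), with $s'$ and $\beta=1/2$, gives $T\ge t$. If $t\le0$ there is nothing to prove.
\end{proof}

\end{document}
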